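# A Telescoping Proof of Convergence for the Global Optimization of Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gourdin, Jaumard and Ellaia for $HOL^1$, their extension of Piyavskii's algorithm to functions on a compact interval with known Hölder constant and exponent. Each branching lowers the sum of the squared lengths of the subintervals by an amount that controls the current optimality gap. A power of the gaps is therefore summable, and the gaps tend to zero. No tangents, subsequences or packing arguments are needed. The same device proves the convergence of their multivariate algorithm $HOL^n$ on a hyperrectangle.

**Key words:** Global optimization, Hölder functions, Piyavskii's algorithm, convergence.

## 1. Introduction

Consider a real-valued function $f$ on a hyperrectangle $R=[a,b]\subset\mathbb R^n$, and assume that constants $L>0$ and $\alpha\geqslant1$ are known such that

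$$\forall x,y\in R\qquad |f(x)-f(y)|\leqslant L\|x-y\|^{1/\alpha},\tag{1}$$

the norm being Euclidean. We seek $f^*=\max_{x\in R}f(x)$. Gourdin, Jaumard and Ellaia [4] gave two branch-and-bound algorithms for this problem: $HOL^1$ for $n=1$, which extends the method of Piyavskii [8] and Shubert [10], and $HOL^n$ for any $n$. Their main result ([4], Theorem 1) is that $HOL^1$ either stops or produces upper and lower bounds that both converge to $f^*$. Variants that avoid the nonlinear equation solved at each step of $HOL^1$ were later studied by Lera and Sergeyev [6] and by Sahnoune, Guettal and Rahal [9].

The aim of this paper is to simplify the proof of that theorem. The proof in [4] proceeds by contradiction: it intersects two tangents to the upper-bounding function, estimates the height of their intersection and counts the remaining subproblems. The general theory of Horst and Tuy [5] also applies, once the bounding rule has been shown to be consistent.

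The shortest earlier route we know is the classical separation argument for Piyavskii's algorithm (see Bouttier *et al.* [2] for a quantitative form). It is stated for Lipschitz functions but adapts readily to $HOL^1$. It consists of a local estimate of the gap, a separation property for pairs of trial points, and a compactness or packing argument. We keep the local estimate and replace the other two parts by the identity

$$(s+t)^2-s^2-t^2=2st.$$

Only the interval being split is examined, and no auxiliary tolerance or limit point is introduced. The saving is large with respect to [4]. It is more modest with respect to the separation argument, which also yields function-dependent iteration bounds that we do not pursue.

The ingredients have precedents. The identity is the invariant of the well-known pile-splitting puzzle [1]. The closest work is that of Gokcesu and Gokcesu [3], who bound the cumulative regret of Piyavskii-type algorithms. For Lipschitz functions they use a local estimate of the same form as (3) below. For functions with a Lipschitz derivative they sum the products of the lengths of the two pieces, through a recursion equivalent to the identity above. Ozaki and Liu [7] obtain summable regrets in the univariate Lipschitz case by pairwise separation. Our contribution is to observe that such products dominate a power of the whole gap between the bounds of $HOL^1$, for every $\alpha$, so that the convergence theorem reduces to one telescoping sum.

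Section 2 recalls the branch-and-bound framework and checks the validity of its bounds. The main theorem is proved in Section 3, and the multivariate algorithm is treated in Section 4. No result from the literature is used in the proofs.

## 2. The Branch-and-Bound Framework

### 2.1. Notation

A subproblem consists of a hyperrectangle $Q\subseteq R$, a *bound* $B(Q)\geqslant\max_Q f$ and a *trial point* $x(Q)\in Q$. Subproblems awaiting branching are kept in a list $\mathcal L$. At the end of step $k$, the best value of $f$ recorded so far is $f^k_{opt}$, and the largest bound in $\mathcal L$ is $F^k_{opt}$. A tolerance $\varepsilon\geqslant0$ is fixed.

### 2.2. The scheme and its bounds

The scheme of [4] runs as follows.

**Step 0.** Record the values of $f$ on a nonempty finite set $D^0\subset R$, and let $\mathcal L$ contain $R$ alone. Stop if $F^0_{opt}-f^0_{opt}\leqslant\varepsilon$.

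**Step $k=1,2,\dots$**

1. *Selection.* Remove from $\mathcal L$ a subproblem $Q_k$ with the largest bound, breaking ties arbitrarily.
2. *Branching.* Partition $Q_k$ into smaller hyperrectangles, add them to $\mathcal L$, and record the values of $f$ at their trial points.
3. *Fathoming test (optional).* Delete from $\mathcal L$ the subproblems whose bound is at most $f^k_{opt}+\varepsilon$.
4. *Optimality test.* Stop if $\mathcal L$ is empty or if $F^k_{opt}-f^k_{opt}\leqslant\varepsilon$.

We call *leaves* the hyperrectangles that have been created and not yet split, **including the deleted ones**. The leaves always cover $R$. We write $x_k=x(Q_k)$ and define the *height* at step $k$ by

$$h_k=B(Q_k)-f(x_k)\geqslant0.$$

PROPOSITION 1. *If a step $k\geqslant2$ is performed, then*

$$f(x_k)\leqslant f^{k-1}_{opt}\leqslant f^*\leqslant F^{k-1}_{opt}=f(x_k)+h_k.\tag{2}$$

*If the algorithm stops at step $k$, then $f^*\leqslant f^k_{opt}+\varepsilon$.*

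*Proof.* The value $f(x_k)$ was recorded when $Q_k$ was created, which gives the first inequality. The second is clear, and the equality is the selection rule.

At the end of any step $j$, some leaf contains a maximizer and so has bound at least $f^*$, while every deleted leaf has bound at most $f^j_{opt}+\varepsilon$. If the algorithm continues, then $F^j_{opt}>f^j_{opt}+\varepsilon$, so $F^j_{opt}$ is the largest bound of all the leaves and $f^*\leqslant F^j_{opt}$. If it stops, every leaf has bound at most $f^j_{opt}+\varepsilon$. ∎

To prove convergence, it thus suffices to show that $h_k\to0$.

## 3. Univariate Hölder Optimization

### 3.1. Rules of algorithm $HOL^1$

Let $n=1$ and $D^0=\{a,b\}$. By (1), on an interval $Q=[u,v]$ the function $f$ lies below

$$F_Q(x)=\min\left\{f(u)+L(x-u)^{1/\alpha},\ f(v)+L(v-x)^{1/\alpha}\right\}.$$

The rules of [4] are the following.

*Bounding rules.* The bound $B(Q)$ is the maximum of $F_Q$ over $Q$. The trial point $x(Q)$ is the *peak point*, at which this maximum is attained.

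*Branching rule.* The interval $Q_k=[u_k,v_k]$ is split into $[u_k,x_k]$ and $[x_k,v_k]$.

### 3.2. Convergence of $HOL^1$

THEOREM 1. *Let $f$ satisfy (1) on an interval $[a,b]$, and let $\varepsilon\geqslant0$. Either $HOL^1$ stops after finitely many steps, or*

$$\lim_{k\to+\infty}F^k_{opt}=\lim_{k\to+\infty}f^k_{opt}=\lim_{k\to+\infty}f(x_k)=f^*.$$

*Proof.* Let $s_k=x_k-u_k$ and $t_k=v_k-x_k$ be the lengths of the two pieces produced at step $k$. By the definition of $F_{Q_k}$ and by (1),

$$B(Q_k)=F_{Q_k}(x_k)\leqslant f(u_k)+Ls_k^{1/\alpha}\leqslant f(x_k)+2Ls_k^{1/\alpha},$$

and likewise with $v_k$ and $t_k$. Hence

$$\left(\frac{h_k}{2L}\right)^{\alpha}\leqslant\min\{s_k,t_k\}.\tag{3}$$

The sum of the squared lengths of the leaves starts at $(b-a)^2$ and is never negative. Step $k$ lowers it by $(s_k+t_k)^2-s_k^2-t_k^2=2s_kt_k$. Therefore

$$\sum_k\left(\frac{h_k}{2L}\right)^{2\alpha}\leqslant\sum_k s_kt_k\leqslant\frac{(b-a)^2}{2}.$$

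If the algorithm does not stop, the terms of this convergent series tend to zero. Thus $h_k\to0$, and (2) gives the three limits. ∎

The first two limits are Theorem 1 of [4]. The third shows in addition that every accumulation point of $(x_k)$ is a global maximizer. The proof uses neither the concavity of $F_Q$, nor the fact that its two branches meet at the peak point, nor the monotonicity of $F^k_{opt}$.

For $\varepsilon>0$, Theorem 1 forces the algorithm to stop. Replacing the square by another function of the length bounds the number of steps, with the same order $\varepsilon^{-\alpha}$ as the separation argument.

PROPOSITION 2. *Let $f$ satisfy (1) on an interval $[a,b]$, and let $\varepsilon>0$. After step 0, $HOL^1$ performs at most $1+(b-a)(2L/\varepsilon)^\alpha$ steps.*

*Proof.* Put $\eta=(\varepsilon/2L)^\alpha$. If a step $k\geqslant2$ is performed, then $h_k\geqslant F^{k-1}_{opt}-f^{k-1}_{opt}>\varepsilon$ by (2), so $s_k,t_k>\eta$ by (3). Consider the sum of $\max\{\ell-\eta,0\}$ over the lengths $\ell$ of the leaves. It lies in $[0,b-a]$, and each such step lowers it by exactly $\eta$. There are thus at most $(b-a)/\eta$ such steps. ∎

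## 4. Multivariate Hölder Optimization

### 4.1. Rules of algorithm $HOL^n$

Let $n$ be arbitrary and fix an integer $p\geqslant2$. Denote by $d(Q)$ the length of the diagonal of $Q$. The rules of [4] are the following.

*Bounding rules.* The trial point $x(Q)$ is the center of $Q$, and $D^0=\{x(R)\}$. The bound $B(Q)$ is the smaller of $f(x(Q))+L(d(Q)/2)^{1/\alpha}$ and the bound of the parent of $Q$, if there is one. By (1) and induction, $B(Q)\geqslant\max_Qf$.

*Branching rule.* The hyperrectangle $Q_k$ is split into $p$ equal parts by cutting one of its longest edges.

### 4.2. Convergence of $HOL^n$

The next statement is Proposition 4 of [4]. The estimate of the diagonals in its proof also comes from that paper. A telescoping sum replaces the extraction of a nested sequence of subproblems.

PROPOSITION 3. *Let $f$ satisfy (1) on $R$, and let $\varepsilon\geqslant0$ and $p\geqslant2$. Either $HOL^n$ stops after finitely many steps, or $F^k_{opt}$, $f^k_{opt}$ and $f(x_k)$ all tend to $f^*$.*

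*Proof.* Write $d_k=d(Q_k)$. A longest edge of $Q_k$ has squared length at least $d_k^2/n$. Each of the $p$ parts therefore has a diagonal of length at most $\theta d_k$, where

$$\theta=\left(1-\frac{1-p^{-2}}{n}\right)^{1/2}<1.$$

Choose $q>0$ with $p\theta^q\leqslant1/2$. Step $k$ then lowers the sum of $d(Q)^q$ over the leaves by at least $d_k^q/2$, so that

$$\sum_k d_k^q\leqslant2\,d(R)^q.$$

If the algorithm does not stop, then $d_k\to0$. Since $h_k\leqslant L(d_k/2)^{1/\alpha}$, the conclusion follows from (2). ∎

## References

1. Bogomolny, A., Splitting Piles, *Cut the Knot*, https://www.cut-the-knot.org/proofs/piles.shtml.
2. Bouttier, C., Cesari, T., Ducoffe, M., and Gerchinovitz, S. (2020), Regret Analysis of the Piyavskii–Shubert Algorithm for Global Lipschitz Optimization, arXiv:2002.02390.
3. Gokcesu, K. and Gokcesu, H. (2021), Cumulative Regret Analysis of the Piyavskii–Shubert Algorithm and Its Variants for Global Optimization, arXiv:2108.10859.
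4. Gourdin, E., Jaumard, B., and Ellaia, R. (1996), Global Optimization of Hölder Functions, *Journal of Global Optimization* **8**, 323–348.
5. Horst, R. and Tuy, H. (1992), *Global Optimization – Deterministic Approaches*, 2nd Edition, Springer, Berlin.
6. Lera, D. and Sergeyev, Ya.D. (2002), Global Minimization Algorithms for Hölder Functions, *BIT* **42**, 119–133.
7. Ozaki, Y. and Liu, C. (2026), Cumulative Regret Analysis of the Piyavskii–Shubert Algorithm in Lipschitz Bandits, arXiv:2611.40477.
8. Piyavskii, S.A. (1972), An Algorithm for Finding the Absolute Extremum of a Function, *USSR Computational Mathematics and Mathematical Physics* **12**(4), 57–67.
9. Sahnoune, N., Guettal, D., and Rahal, M. (2025), Efficient Global Optimization of Multivariate Functions with Unknown Hölder Constants via α-Dense Curves, *Journal of Numerical Analysis and Approximation Theory* **54**, 295–314.
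10. Shubert, B.O. (1972), A Sequential Method Seeking the Global Maximum of a Function, *SIAM Journal on Numerical Analysis* **9**, 379–388.
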